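# Sharp conditions for strong consistency in nonparametric regression with repeated measurements and mixing units

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ weakly dependent curves with a common continuous mean $g$ are observed at the points $i/n$. The errors have bounded variance and satisfy $E|e(u)-e(v)|^2=O(\eta(|u-v|))$ for a concave modulus $\eta$. We ask when $g$ can be recovered at an interior point, almost surely, as $\min(m,n)\to\infty$. The linear wavelet estimator with resolution $2^k\asymp n^c$, $0<c<1$, achieves this for all such φ-mixing or ρ-mixing errors if and only if $\sum_n\eta(n^{-2})<\infty$. For $\eta(h)=h^\beta$ this means $\beta>1/2$. Under ρ-mixing no estimator lowers this exponent, whereas under φ-mixing a median of wavelet estimators works for every $\beta>0$. If the curves share a stationary covariance, the critical exponent of the linear estimator drops to $c/(1+c)$. Below both critical exponents we find its worst-case almost sure rate, up to arbitrarily small powers.

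**Keywords:** repeated measurements; wavelet; strong consistency; φ-mixing; ρ-mixing; Riemann sums

## 1 Introduction

We work with the regression model

$$Y^{(j)}(x_{ni})=g(x_{ni})+e^{(j)}(x_{ni}),\qquad 1\le j\le m,\quad 1\le i\le n. \tag{1.1}$$

Here $g$ is an unknown continuous function on $[0,1]$, the $x_{ni}$ are nonrandom, and $e^{(j)}(\cdot)$ is the centered error curve of the $j$th unit.

Hart and Wehrly [1] analyzed kernel estimation in (1.1) for uncorrelated units with a stationary covariance. Fraiman and Pérez Iribarren [2] allowed dependent units. Zhou, Lin and Yin [3] studied the wavelet estimator of Antoniadis *et al.* [4] for φ-mixing and ρ-mixing units, aiming to assume as little as possible within a unit. They state strong consistency as $\min(m,n)\to\infty$ with no condition on the dependence within a unit. This double limit is attractive because one null set serves for all ways of refining the design, including data-dependent ones.

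It turns out that some condition within a unit is needed (Remark 2.1). Our question is exactly which one, and whether a different estimator could do with less.

Related work on functional data does not answer this. Cai and Yuan [5] and Berger *et al.* [6] obtained minimax rates for independent curves with smooth and with Hölder continuous paths, respectively. Li and Hsing [7] proved almost sure rates for random designs under a moment condition on the supremum of a curve. Dette and Hu [8] treat spatially mixing curves. If we know only that

$$E|e^{(j)}(u)-e^{(j)}(v)|^2\le K|u-v|^\beta, \tag{1.2}$$

then Kolmogorov's criterion gives continuous paths for $\beta>1$, and this exponent cannot be lowered; see Hahn and Klass [9].

The thresholds for strong consistency are much smaller. For bounded variances, an interior point, the design $i/n$ and resolution $2^k\asymp n^c$ with $0<c<1$, we prove the following.

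| Estimator | Units | Covariance within a unit | Always strongly consistent | Can fail |
|---|---|---|---|---|
| linear wavelet | φ- or ρ-mixing | arbitrary | $\beta>1/2$ | $\beta\le1/2$ |
| best possible | ρ-mixing | arbitrary | $\beta>1/2$ | $\beta\le1/2$ |
| median wavelet | φ-mixing | arbitrary | $\beta>0$ | never |
| linear wavelet | φ- or ρ-mixing | common, stationary | $\beta>c/(1+c)$ | $\beta<c/(1+c)$ |

The positive results need no mixing rate, no identical distribution and no moments beyond the second.

The closest earlier results that we know concern Riemann sums $n^{-1}\sum_i f(U+i/n)$, with $f$ periodic and $U$ uniform. Jessen [10] proved almost sure convergence along nested grids, and Rudin [11] showed that the full sequence can diverge for bounded $f$. Marcinkiewicz and Salem [12] proved convergence when the $L^2$ modulus of $f$ decays like a power. Their setting corresponds formally to $c=0$ in the last row, and we borrow their idea of counting divisors. Medians of block means are a standard device; for mixing data see [13, 14].

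Let $\mathcal F_a^b$ be generated by the whole curves $e^{(j)}$, $a\le j\le b$, and put

$$\varphi(l)=\sup\{|P(B|A)-P(B)|:\ a\ge1,\ A\in\mathcal F_1^a,\ P(A)>0,\ B\in\mathcal F_{a+l}^\infty\},$$

$$\rho(l)=\sup\{|\operatorname{corr}(X,X')|:\ a\ge1,\ X\in L^2(\mathcal F_1^a),\ X'\in L^2(\mathcal F_{a+l}^\infty)\}.$$

The units are φ-mixing or ρ-mixing when the respective coefficient tends to zero. Since $\rho\le2\varphi^{1/2}$ [15], the first property implies the second.

Section 2 states the results, Section 3 proves them, and Section 4 records what remains open.

## 2 Estimators and main results

Fix $x\in(0,1)$. For each $n$, partition $[0,1]$ into intervals $A_{n1},\dots,A_{nn}$ with $x_{ni}\in A_{ni}$. The design is *equispaced* if $x_{ni}=i/n$ and $A_{ni}=[(i-1)/n,i/n]$. For a scaling function $\phi$ and $k=k(n)$, set

$$E_k(x,s)=2^k\sum_{l\in\mathbb Z}\phi(2^kx-l)\phi(2^ks-l),\qquad w_{ni}=\int_{A_{ni}}E_k(x,s)\,ds,\qquad W_n(f)=\sum_{i=1}^nw_{ni}f(x_{ni}).$$

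We regard $W_n$ as a signed measure. The estimator of [3] is

$$\hat g_{m,n}(x)=\frac1m\sum_{j=1}^mW_n(Y^{(j)}). \tag{2.1}$$

With $\ell=\lfloor\sqrt m\rfloor$, we also define

$$\tilde g_{m,n}(x)=\operatorname*{median}_{1\le b\le\ell}\ \frac1\ell\sum_{j=(b-1)\ell+1}^{b\ell}W_n(Y^{(j)}). \tag{2.2}$$

A general *estimator* is a family of Borel functions $T_{m,n}$ of the $mn$ observations in (1.1). It is *strongly consistent* if $\sup_{m,n\ge M}|T_{m,n}-g(x)|\to0$ a.s. as $M\to\infty$.

We use the following assumptions.

- **A1.** $\phi$ is Lipschitz and compactly supported, $\int\phi=1$, and $\sum_l\phi(\cdot-l)\equiv1$.
- **A2.** $\max_i|A_{ni}|=O(1/n)$, and $2^{k(n)}\asymp n^c$ for some $0<c<1$.
- **A3($\eta$).** The errors are centered, $\sup_{j,u}E|e^{(j)}(u)|^2<\infty$, and for some $K$,
$$E|e^{(j)}(u)-e^{(j)}(v)|^2\le K\eta(|u-v|)\quad\text{for all }j,u,v.$$
- **A4.** $\operatorname{cov}(e^{(j)}(u),e^{(j)}(v))=R(u-v)$ for all $j$, where $R$ is a continuous positive definite function on $\mathbb R$.

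Throughout, $\eta\not\equiv0$ is continuous, nondecreasing and concave on $[0,\infty)$, with $\eta(0)=0$. Assumptions (A1) and (A2) are always in force.

**Theorem 2.1** (a) *Suppose that*

$$\sum_{n=1}^\infty\eta(n^{-2})<\infty. \tag{2.3}$$

*For ρ-mixing units satisfying* (A3($\eta$)), *the estimator $\hat g_{m,n}(x)$ is strongly consistent. Moreover, for every $\varepsilon>0$,*

$$\sup_{n\ge1}|\hat g_{m,n}(x)-E\hat g_{m,n}(x)|=O(m^{-1/2+\varepsilon})\quad a.s.$$

(b) *If* (2.3) *fails and the design is equispaced, there are i.i.d. error curves satisfying* (A3($\eta$)) *and integers $m_n\to\infty$ such that $\limsup_n|\hat g_{m_n,n}(x)|=\infty$ a.s.*

**Theorem 2.2** *Let the design be equispaced.*

(a) *Let $\eta(h)=h^\beta$, $0<\beta\le1$. An estimator that is strongly consistent for all continuous $g$ and all ρ-mixing errors satisfying* (A3($\eta$)) *exists if and only if $\beta>1/2$.*

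(b) *For general $\eta$, an estimator that is strongly consistent for all continuous $g$ and all φ-mixing errors satisfying* (A3($\eta$)) *exists if and only if $\eta(h)=O(h^\beta)$ as $h\to0$ for some $\beta>0$. In that case $\tilde g_{m,n}(x)$ is such an estimator.*

*Nonexistence persists for smooth $g$ and bounded errors. In* (a) *the sequence of units may be required to be strictly stationary with $\rho(l)\le\vartheta^l$, for any given $\vartheta\in(0,1)$. In* (b) *it may be required to be i.i.d.*

**Theorem 2.3** *Let $\eta(h)=h^\beta$, $0<\beta<1$, and consider two cases:*

(i) (A3($\eta$)) *holds, and $\theta=1/2-\beta$;*

(ii) (A3($\eta$)) *and* (A4) *hold, the design is equispaced, and $\theta=\{c-(1+c)\beta\}/2$.*

(a) *In either case, for ρ-mixing units and every $\varepsilon>0$,*

$$\sup_{m,n\ge1}\frac{|\hat g_{m,n}(x)-E\hat g_{m,n}(x)|}{m^{-1/2+\varepsilon}(1+n^{\theta+\varepsilon})}<\infty\quad a.s.$$

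*In particular, $\hat g_{m,n}(x)$ is strongly consistent if $\theta<0$.*

(b) *Let the design be equispaced, let $\theta>0$, and let $(m_n)$ be any sequence of positive integers. There are i.i.d. error curves satisfying the assumptions of the case considered, with $R(t)=\exp(-|t|^\beta)$ in case* (ii), *such that*

$$\limsup_{n\to\infty}\frac{|\hat g_{m_n,n}(x)-E\hat g_{m_n,n}(x)|}{m_n^{-1/2}\,n^{\theta}(\log n)^{-3/2}}=\infty\quad a.s.$$

*Taking $m_n=\lceil\log(n+1)\rceil$ shows that strong consistency can fail.*

**Remark 2.1** Theorem 2.2(b), with a logarithmic modulus, gives bounded i.i.d. errors and a smooth $g$ for which (2.1) is not strongly consistent on the equispaced design. Thus Theorem 2.3 of [3] needs an additional hypothesis. Its Borel–Cantelli sums run over $m$ only, and its step (3.9) applies a pointwise strong law uniformly over a changing set of design points.

**Remark 2.2** The threshold also matters along the single sequence $m=n$. For $\beta<1/2$, case (i) of Theorem 2.3 gives the worst-case almost sure order $m^{-\beta+o(1)}$ for the stochastic error on the equispaced design. Yet for i.i.d. units its standard deviation is $O(m^{-1/2})$. For $\beta<1/3$ this rules out the rate $O(m^{-1/3})$ asserted by Theorem 2.4 of [3] with $c=d=1/3$.

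## 3 Proofs of the main results

Six lemmas precede the proofs. Positive constants $C,c_1,c_2,\dots$ may depend on the fixed parameters and on $\varepsilon$, but not on the sample sizes. We write $S_m=\sum_{j\le m}e^{(j)}$ and $N=2^r$, and $n\sim N$ means $N\le n<2N$. The number of divisors of $l$ is $\tau(l)$; it is $O(l^\delta)$ for every $\delta>0$.

For a finite signed measure $\nu$, we put $\hat\nu(\omega)=\int\exp(2\pi\mathrm i\omega u)\,\nu(du)$, and $\nu(e^{(j)})$ denotes the mean-square integral.

**Lemma 3.1** *For all large $n$ the following hold.*

(a) *$W_n$ has total mass one, is supported within $Cn^{-c}$ of $x$, and satisfies $|W_n|(I)\le Cn^c(|I|+1/n)$ for every interval $I$. Hence its total variation is bounded, and $E\hat g_{m,n}(x)=W_n(g)\to g(x)$.*

(b) *For the equispaced design, all integers $d\ge1$ and all real $\omega$,*

$$\Big|\sum_{i:\,d\mid i}w_{ni}-\frac1d\Big|\le Cn^{c-1},\qquad|\hat W_n(\omega)|\le C\min\Big\{1,\frac{n^c}{\operatorname{dist}(\omega,n\mathbb Z)}\Big\}.$$

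*Proof* The function $E_k(x,\cdot)$ has integral one and is supported within $C2^{-k}$ of $x$. It is bounded by $C2^k$ and has Lipschitz constant at most $C4^k$. This gives (a).

In the equispaced case it also gives $\sum_i|w_{n,i+1}-w_{ni}|\le Cn^{c-1}$, the weights being extended by zero. The sums of the weights over two residue classes modulo $d$ differ by at most this amount, which proves the first bound in (b). Summation by parts proves the second. □

The next lemma is a standard estimate (compare Shao [16]). We prove it to make the uniformity of the constant explicit.

**Lemma 3.2** *Let the units be ρ-mixing. Let $X_j$ be centered and measurable with respect to $e^{(j)}$, with $\|X_j\|_2\le v$. Then*

$$\Big\|\sup_{m\ge1}m^{-1/2-\varepsilon}\Big|\sum_{j\le m}X_j\Big|\Big\|_2\le Cv,$$

*where $C$ depends only on $\varepsilon>0$ and $\rho(\cdot)$.*

*Proof* Put $V(M)=\sup_a\|\sum_{a<j\le a+M}X_j\|_2$. Shifting the second half of a block by $l$ places gives

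$$V(2M)\le(2+2\rho(l))^{1/2}V(M)+2lv.$$

Choose $l$ with $2+2\rho(l)\le2^{1+\varepsilon}$. Then $V(2^t)\le Cv2^{t(1+\varepsilon)/2}$.

Each partial sum of length at most $2^s$ splits into at most one dyadic block of each length. The $L^2$ norm of the maximum of these partial sums is therefore at most $\sum_{t\le s}2^{(s-t)/2}V(2^t)\le Cv2^{s(1+\varepsilon)/2}$. Multiply by $2^{-s(1/2+\varepsilon)}$ and sum over $s$. □

For a finite family $\mathcal V$ of signed measures, define

$$Q(\mathcal V)=\Big\|\sup_{m\ge1}m^{-1/2-\varepsilon}\max_{\nu\in\mathcal V}|\nu(S_m)|\Big\|_2,\qquad\Theta_t=\sum_{I\in\mathcal D_t}\max_{\nu\in\mathcal V}|\nu|(I),$$

where $\mathcal D_t$ is the set of half-open dyadic intervals of length $2^{-t}$.

**Lemma 3.3** *Assume ρ-mixing and* (A3($\eta$)), *and let $N=2^r$ be large. Suppose that each $\nu\in\mathcal V$ has mass one, is supported within $CN^{-c}$ of $x$, and satisfies $|\nu|(I)\le CN^c(|I|+1/N)$ for all intervals $I$. Put $t_0=\lfloor cr\rfloor$. Then $\Theta_t\le C\max(1,2^{t-r})$ for $t\ge t_0$, and*

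$$Q(\{\nu-\delta_x:\nu\in\mathcal V\})\le C\sum_{t\ge t_0}\{\Theta_t\,\eta(2^{-t})\}^{1/2}.$$

*Proof* For $t\ge t_0$, at most $C2^tN^{-c}$ intervals of $\mathcal D_t$ meet the supports. This gives the bound on $\Theta_t$.

For $t\ge t_0$, let $\pi_tu$ be the left endpoint of the interval of $\mathcal D_t$ containing $u$, and set $\pi_{t_0-1}u=x$. For $I\in\mathcal D_t$, the increment $\Delta_If=f(\pi_tu)-f(\pi_{t-1}u)$ does not depend on $u\in I$. By mean-square continuity,

$$\nu(S_m)-S_m(x)=\sum_{t\ge t_0}\sum_{I\in\mathcal D_t}\nu(I)\Delta_IS_m\quad\text{in }L^2.$$

Since $\nu$ has bounded total variation, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{I\in\mathcal D_t}\nu(I)\Delta_IS_m\Big|^2\le C\sum_{I\in\mathcal D_t}\max_{\nu'\in\mathcal V}|\nu'|(I)\,|\Delta_IS_m|^2.$$

The right side does not involve $\nu$. For the intervals that contribute, $E|\Delta_Ie^{(j)}|^2\le C\eta(2^{-t})$ by concavity. Apply Lemma 3.2 to each increment, and then Minkowski's inequality in $t$. □

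The following lemma turns a divergent series into a divergent estimator while keeping a prescribed covariance.

**Lemma 3.4** *Let $(\psi_\alpha)$ be countably many bounded functions with $\sum_\alpha\psi_\alpha(u)^2<\infty$ for every $u$. Let $m_n\ge1$ be integers, and let $\gamma_n>0$ satisfy $\min(m_n,\log n)=O(\gamma_n^2)$. Suppose that $n\mapsto\alpha(n)$ is injective on a set $\mathcal S\subset\mathbb N$ and that*

$$\sum_{n\in\mathcal S}q_n=\infty,\qquad q_n=\min\{1,\gamma_n^{-2}W_n(\psi_{\alpha(n)})^2\}.$$

*Then there are centered i.i.d. curves with covariance $\sum_\alpha\psi_\alpha(u)\psi_\alpha(v)$ for which*

$$\limsup_n\gamma_n^{-1}m_n^{-1/2}|W_n(S_{m_n})|=\infty\quad a.s.$$

*Proof* Discard the indices with $q_n=0$. Choose $0<p_n\le1/2$ with $p_n=o(q_n)$ and $\sum_{\mathcal S}p_n=\infty$. Take independent variables $\zeta_\alpha^{(j)}$ as follows. If $\alpha=\alpha(n)$, then $\zeta_\alpha^{(j)}$ takes each of the values $\pm(m_n/p_n)^{1/2}$ with probability $p_n/(2m_n)$, and is zero otherwise. For other $\alpha$, it is a symmetric random sign. The curves $e^{(j)}=\sum_\alpha\zeta_\alpha^{(j)}\psi_\alpha$ have the required covariance.

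Define independent symmetric random sequences $X_\alpha$ by

$$X_\alpha(n)=\gamma_n^{-1}m_n^{-1/2}W_n(\psi_\alpha)\sum_{j\le m_n}\zeta_\alpha^{(j)}.$$

For fixed $\alpha$, the quantity $m_n^{-1/2}\sum_{j\le m_n}\zeta_\alpha^{(j)}$ is $O(\sqrt{m_n})$. It is also $O(\sqrt{\log n})$ a.s., by Hoeffding's inequality and the Borel–Cantelli lemma. Hence $\|X_\alpha\|_\infty<\infty$ a.s.

With probability at least $p_n/2$, exactly one of the $\zeta_{\alpha(n)}^{(j)}$, $j\le m_n$, is nonzero. On this event $|X_{\alpha(n)}(n)|\ge(q_n/p_n)^{1/2}$. These events are independent, so $\sup_\alpha\|X_\alpha\|_\infty=\infty$ a.s.

Lévy's inequality [17, Proposition 2.3] states that independent symmetric vectors satisfy $P(\max_\alpha\|X_\alpha\|>s)\le2P(\|\sum_\alpha X_\alpha\|>s)$. Applying it to finitely many coordinates and passing to the limit gives $P(\|\sum_\alpha X_\alpha\|_\infty=\infty)\ge1/2$. Removing finitely many summands changes this event only by a null set. By Kolmogorov's zero–one law its probability is one. □

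We use two systems $(\psi_\alpha)$. The first exploits the spacing of Farey fractions, which is the source of the argument $n^{-2}$ in (2.3). For $n\sim2^r$, $r\ge1$, put

$$F_n=\{i/n:1\le i<n,\ \gcd(i,n)=1\},\qquad f_n(u)=\big(1-8\cdot4^r\operatorname{dist}(u,F_n)\big)_+,$$

$$b(n)=b_r=\eta(4^{-r})-\eta(4^{-r-1}).$$

**Lemma 3.5** (a) *For all $u,v\in[0,1]$ and $s\ge1$,*

$$\sum_{n\ge2^s}b(n)f_n(u)\le\eta(4^{-s}),\qquad\sum_{n\ge2}b(n)|f_n(u)-f_n(v)|^2\le C\eta(|u-v|).$$

(b) *For the equispaced design and large $r$, we have $\sum_{n\sim2^r}b(n)W_n(f_n)^2\ge2^rb_r/4$.*

*Proof* Distinct reduced fractions with denominators below $2^{r+1}$ are more than $4^{-r-1}$ apart. So the functions $f_n$, $n\sim2^r$, have disjoint supports. The first bound in (a) follows by telescoping.

If $4^{-s-1}<|u-v|\le4^{-s}$ with $s\ge0$, the second sum is at most $C\sum_rb_r\min(1,16^{r-s})$. The terms with $r\ge s$ add up to at most $\eta(4^{-s})$. For $r<s$, concavity gives $b_r\le4^{s-r}\eta(4^{-s})$. Since $\eta(4^{-s})\le4\eta(|u-v|)$, this proves (a).

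Next, $f_n(i/n)$ equals one if $\gcd(i,n)=1$ and zero otherwise. Inclusion–exclusion and Lemma 3.1(b) give

$$W_n(f_n)=|F_n|/n+O(\tau(n)n^{c-1})=|F_n|/n+o(1).$$

The average of $|F_n|/n$ over $n\sim2^r$ tends to $6/\pi^2>1/2$. Now (b) follows from the Cauchy–Schwarz inequality. □

The second system has a stationary covariance. Its construction uses a theorem of Ayyad, Cochrane and Zheng [18]: if $p$ is prime and $\mathcal B\subset\{1,\dots,p-1\}^4$ is a product of four integer intervals, then

$$\#\{y\in\mathcal B:y_1y_2\equiv y_3y_4\ (\mathrm{mod}\ p)\}=|\mathcal B|/p+O(|\mathcal B|^{1/2}\log^2p), \tag{3.1}$$

with an absolute implied constant.

**Lemma 3.6** *Let the design be equispaced and $0<\beta<1$. There are functions with $\sum_\alpha\psi_\alpha(u)\psi_\alpha(v)=\exp(-|u-v|^\beta)$, and an injective map $p\mapsto\alpha(p)$ on a set $\mathcal S$ of primes, such that for infinitely many $N=2^r$,*

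$$\sum_{p\in\mathcal S,\ p\sim N}W_p(\psi_{\alpha(p)})^2\ge c_1N^{c-(1+c)\beta}(\log N)^{-3}.$$

*Proof* Let $\mathcal H$ be the real reproducing kernel Hilbert space of $\exp(-|u-v|^\beta)$ on $\mathbb R$. Identify each $W_p$ with its representer in $\mathcal H$. The spectral density is a symmetric stable density, and is bounded below by a multiple of $(1+|\omega|)^{-1-\beta}$ [19]. Hence, for compactly supported Lipschitz $f$ and $\lambda\ge1$,

$$\|f\|_{\mathcal H}^2\le C\lambda^{1+\beta}\int\big(f^2+\lambda^{-2}f'^2\big). \tag{3.2}$$

For large $N$, put $J=\lceil N^c\rceil$, $\lambda=NJ$ and $L=N/J$. Let $\mathcal P$ be the set of primes $p\sim N$, and let $M=|\mathcal P|\asymp N/\log N$. We will show that the $W_p$, $p\in\mathcal P$, cannot all lie near a subspace of small dimension.

Choose a trapezoidal function $0\le\chi\le1$ that equals one on the supports of these $W_p$, has support of length at most $C/J$, and satisfies $|\chi'|\le J$. For $q\in\mathcal P$, define

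$$\Psi_q(u)=\frac{\chi(u)}J\sum_{a=1}^J\cos(2\pi aqu).$$

Parseval's identity on each period gives $\int\Psi_q^2\le CJ^{-2}$ and $\int\Psi_q'^2\le C\lambda^2J^{-2}$. So (3.2) yields

$$\|\Psi_q\|_{\mathcal H}^2\le C\lambda^\beta L. \tag{3.3}$$

Consider the matrix $G_{pq}=W_p(\Psi_q)$, $p,q\in\mathcal P$. Its diagonal entries equal one. The weights $w_{pi}$ are $O(1/L)$ and vanish outside a subinterval of $\{1,\dots,p-1\}$ of length $O(L)$. The elements of $\mathcal P$ are distinct modulo $p$. Extending the sum over $q$ to all residues and using (3.1) and $JL=N$, we get

$$\sum_{q\in\mathcal P}G_{pq}^2\le\frac p{J^2}\sum_{ai\equiv a'i'\ (\mathrm{mod}\ p)}w_{pi}w_{pi'}\le\frac{Cp}{N^2}\Big(\frac{N^2}p+N\log^2p\Big)\le C\log^2N. \tag{3.4}$$

Let $U\subset\mathcal H$ have dimension $d$, and put $D=\max_{p\in\mathcal P}\operatorname{dist}(W_p,U)$. Write $W_p=W_p'+W_p''$ with $W_p'\in U$ and $W_p''\perp U$, and correspondingly $G=G'+G''$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal P}$ onto the column space of $G'$. Its rank is at most $d$. By (3.3), (3.4) and the Cauchy–Schwarz inequality,

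$$\begin{aligned}M=\operatorname{tr}G&=\operatorname{tr}(\Pi G)+\sum_{p,q}(I-\Pi)_{qp}\langle W_p'',\Psi_q\rangle\\&\le\sqrt d\,\Big(\sum_{p,q}G_{pq}^2\Big)^{1/2}+\Big(\sum_p\|W_p''\|^2\Big)^{1/2}\Big(\sum_q\|\Psi_q\|^2\Big)^{1/2}\\&\le C(dM)^{1/2}\log N+CMD(\lambda^\beta L)^{1/2}.\end{aligned}$$

Consequently,

$$d\le c_2M/\log^2N\quad\Longrightarrow\quad D^2\ge c_3\lambda^{-\beta}L^{-1}. \tag{3.5}$$

We now build an orthonormal system in stages. Let $U$ be the span of the finitely many vectors already chosen. Take a new, larger $N$ with $\dim U\le c_2M/(2\log^2N)$. As long as (3.5) applies, choose $p$ attaining $D$, let $\psi_{\alpha(p)}$ be the normalized component of $W_p$ orthogonal to $U$, and add it to $U$. Then $W_p(\psi_{\alpha(p)})=D$. No prime is chosen twice, since $W_p$ now belongs to $U$.

This stage produces at least $c_2M/(2\log^2N)$ vectors. They contribute at least a constant times $J\lambda^{-\beta}(\log N)^{-3}$ to the sum in the lemma, as required. Repeat indefinitely and complete the system to an orthonormal basis of $\mathcal H$. Every such basis expands the reproducing kernel. □

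*Proof of Theorem 2.1* (a) Apply Lemma 3.3 to $\mathcal V=\{W_n:n\sim2^r\}$. This family has $2^r$ members, so also $\Theta_t\le C2^r$. Writing $Q_r=Q(\{W_n-\delta_x:n\sim2^r\})$, we obtain for large $r$

$$Q_r\le C\sum_{t_0\le t<r}\eta(2^{-t})^{1/2}+C\sum_{t\ge r}\{\min(2^{t-r},2^r)\,\eta(2^{-t})\}^{1/2}. \tag{3.6}$$

Put $a_t=2^{t/4}\eta(2^{-t})^{1/2}$. By condensation, (2.3) is equivalent to $\sum_ta_t^2<\infty$. Under this condition, (3.6) gives

$$Q_r\le C2^{-cr/4}+C\sum_ta_t2^{-|t-2r|/4}.$$

Young's convolution inequality shows that $\sum_rQ_r^2<\infty$. Lemma 3.2 handles $S_m(x)$ and the finitely many omitted values of $n$. Hence

$$E\sup_{m,n}m^{-1-2\varepsilon}W_n(S_m)^2<\infty.$$

Since $\hat g_{m,n}(x)-E\hat g_{m,n}(x)=W_n(S_m)/m$, this proves the rate. Consistency follows from Lemma 3.1(a).

(b) We have

$$\sum_{r\ge1}2^r\eta(4^{-r})=\sum_{r\ge1}b_r\sum_{s=1}^r2^s\le2\sum_{r\ge1}2^rb_r,$$

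so the last series diverges. Put $\psi_n=b(n)^{1/2}f_n$. By Lemma 3.5(b), $\sum_nW_n(\psi_n)^2=\infty$. Choose $m_n\to\infty$ so slowly that $\sum_nW_n(\psi_n)^2/m_n=\infty$, and apply Lemma 3.4 with $\alpha(n)=n$ and $\gamma_n=m_n^{1/2}$. The resulting errors satisfy (A3($\eta$)) by Lemma 3.5(a). □

*Proof of Theorem 2.2* (1) *Nonexistence.* Take the given $\vartheta\in(0,1)$ in (a), and $\vartheta=0$ in (b). Fix $s\ge1$ with $\eta(4^{-s})\le1/2$.

For primes $p\ge2^s$, let $(B_p^{(j)})_{j\ge1}$ be independent stationary Markov chains with Bernoulli($b(p)$) marginals. At each step a chain keeps its value with probability $\vartheta$, and is otherwise redrawn from its marginal. Its transition operator multiplies centered functions by $\vartheta$. The operator of the joint chain is the tensor product of these, so it has norm at most $\vartheta$ on centered functions. By the Markov property, the joint chain has $\rho(l)\le\vartheta^l$. For $\vartheta=0$ it is i.i.d.

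Put $Z^{(j)}(u)=\sup_pB_p^{(j)}f_p(u)\in[0,1]$ and $z(u)=EZ^{(j)}(u)$. By Lemma 3.5(a), $z\le1/2$ and

$$|z(u)-z(v)|^2\le E|Z^{(j)}(u)-Z^{(j)}(v)|^2\le\sum_pb(p)|f_p(u)-f_p(v)|^2\le C\eta(|u-v|).$$

Take a smooth $g$ with compact support in $(0,1)$ and $g(x)=1$, and set

$$Y^{(j)}(u)=g(u)\,\frac{1-Z^{(j)}(u)}{1-z(u)}. \tag{3.7}$$

The errors $Y^{(j)}-g$ are centered and bounded. They satisfy (A3($\eta$)), because $h^2\le C\eta(h)$ on $[0,1]$.

If $B_p^{(1)}=\dots=B_p^{(m)}=1$, then all $mp$ observations on the design $\{i/p\}$ are zero. For fixed $m$ these events are independent, with probabilities

$$b(p)\{\vartheta+(1-\vartheta)b(p)\}^{m-1}.$$

We claim that their sum over $p$ diverges. In (a), with $\beta\le1/2$, this follows from $b(p)\asymp p^{-2\beta}$ and $\sum_p1/p=\infty$. In (b), convergence would make $2^rb_r^m/r$ bounded. Then $b_r$, and hence $\eta(4^{-r})=\sum_{t\ge r}b_t$, would decay exponentially. This is excluded when $\eta$ has no power bound.

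Thus under (3.7), almost surely, for every $m$ the data vanish for infinitely many $n$. Strong consistency in the model $g=0$, $e^{(j)}=0$ forces $T_{m,n}(\mathbf 0)\to0$ as $\min(m,n)\to\infty$. So $T_{m,n}$ cannot converge to $g(x)=1$ under (3.7).

(2) *Existence.* In (a), use Theorem 2.1(a). In (b), fix $\varepsilon>0$, and let $\bar e_b$ be the average error curve in the $b$th group of (2.2). Define a random element $\xi_b$ of $\{0,1\}^{\{0,1,2,\dots\}}$ by

$$\xi_b(0)=\mathbf 1\{|\bar e_b(x)|>\varepsilon\},\qquad\xi_b(n)=\mathbf 1\{|W_n(\bar e_b)-\bar e_b(x)|>\varepsilon\},\quad n\ge1.$$

Lemma 3.2, applied to the shifted sequence, gives $P(\xi_b(0)=1)\le\delta_\ell$ for all $b$, where $\delta_\ell\to0$. Lemma 3.1(a) and the Minkowski and Chebyshev inequalities give $P(\xi_b(n)=1)\le C_1n^{-c\beta}$ for large $n$, uniformly in $b$ and $\ell$.

Consider the indices $b$ of one parity. Given its predecessors of that parity, $\xi_b$ has a conditional law that is a.s. within total variation distance $\varphi(\ell)$ of its marginal law. Apply maximal coupling successively, as in Berbee [20]. On an enlarged space this gives independent $\xi_b^*$ with the same marginals. Moreover, given the previous pairs $(\xi_{b'},\xi_{b'}^*)$, the event $\xi_b^*\ne\xi_b$ has conditional probability at most $\varphi(\ell)$. The coupling concerns all values of $n$ at once.

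If $|\tilde g_{m,n}(x)-W_n(g)|>2\varepsilon$, then $\xi_b(0)+\xi_b(n)\ge1$ for at least $\ell/4$ indices of one parity. Hence one of the three events $\xi_b\ne\xi_b^*$, $\xi_b^*(0)=1$, $\xi_b^*(n)=1$ occurs for at least $\ell/12$ of these indices. A union bound over the parity and the set of indices gives, for large $\ell$ and $n_1$,

$$P\Big(\sup_{n\ge n_1}|\tilde g_{m,n}(x)-W_n(g)|>2\varepsilon\Big)\le2^{\ell+1}\Big\{\varphi(\ell)^{\ell/12}+\delta_\ell^{\ell/12}+\sum_{n\ge n_1}(C_1n^{-c\beta})^{\ell/12}\Big\}.$$

Fix a large $n_1$ with $C_1n_1^{-c\beta/2}\le4^{-12}$. The expression in braces is then $O(4^{-\ell})$ as $\ell\to\infty$. The estimator depends on $m$ only through $\ell$, so the Borel–Cantelli lemma and $W_n(g)\to g(x)$ complete the proof. □

*Proof of Theorem 2.3* (a) We show that for some $\delta_0>0$ and all large $N=2^r$,

$$Q_r\le C(N^{-\delta_0}+N^{\theta+\varepsilon/2}). \tag{3.8}$$

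This gives $\sum_rQ_r^2(1+2^{r(\theta+\varepsilon)})^{-2}<\infty$, and the assertion follows as in Theorem 2.1(a).

In case (i), summing the geometric series in (3.6) gives $Q_r\le C(N^{-c\beta/2}+N^{1/2-\beta})$.

In case (ii), let $J=\lceil N^c\rceil$ and $\lambda=NJ$, so that $J\lambda^{-\beta}\asymp N^{2\theta}$. Let $\kappa$ be the uniform distribution on $[0,1/\lambda]$, and put $V_n=W_n*\kappa$.

The family $\{V_n:n\sim N\}$ satisfies the hypotheses of Lemma 3.3. By Lemma 3.1(a), its members have densities bounded by $CJN^c$, so also $\Theta_t\le CJ$ for $t\ge t_0$. Summing geometric series again,

$$Q(\{V_n-\delta_x:n\sim N\})\le CN^{-c\beta/2}+C(J\lambda^{-\beta})^{1/2}. \tag{3.9}$$

For the remainder, write $R=\hat\mu$ with $\mu$ a finite measure. Bounding the squared maximum by the sum of squares and using Lemma 3.2, we get

$$Q(\{W_n-V_n:n\sim N\})^2\le C\int\sum_{n\sim N}|\hat W_n(\omega)|^2\min(1,\omega^2/\lambda^2)\,\mu(d\omega). \tag{3.10}$$

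Group the values of $n$ according to a multiple $l$ of $n$ nearest to $\omega$, so that $|l-\omega|\le N$. A nonzero $l$ arises from at most $\tau(|l|)$ values of $n$. Also $\sum_l\min(1,J^2/|\omega-l|^2)\le CJ$. Thus Lemma 3.1(b) gives, for $\omega\ne0$ and any fixed $0<\delta<\beta$,

$$\sum_{n\sim N}|\hat W_n(\omega)|^2\le CNJ^2\omega^{-2}+CJ(N+|\omega|)^\delta.$$

The first term contributes at most $CNJ^2/\lambda^2=C/N$ to (3.10). For the second, note that for $T\ge1$,

$$\int\min(1,\omega^2/T^2)\,\mu(d\omega)\le CT\int_0^{1/T}\{R(0)-R(t)\}\,dt\le CT^{-\beta}.$$

Splitting the integral into $|\omega|\le\lambda$ and dyadic ranges beyond $\lambda$ bounds the second contribution by $CJ\lambda^{\delta-\beta}$. For small $\delta$, this and (3.9) prove (3.8).

(b) Apply Lemma 3.4 with $\gamma_n=n^\theta\{\log(n+1)\}^{-3/2}$. Since $\theta>0$, we have $\log n=O(\gamma_n^2)$. In case (i), take $\psi_n=b(n)^{1/2}f_n$, $\alpha(n)=n$, and use Lemma 3.5 with $2^rb_r\asymp N^{2\theta}$. In case (ii), take the system of Lemma 3.6.

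In both cases, infinitely many dyadic blocks each contribute at least a fixed positive amount to $\sum q_n$, so the series diverges. The errors satisfy (A3($\eta$)) by Lemma 3.5(a) in case (i), and by $1-\exp(-h^\beta)\le h^\beta$ in case (ii). □

## 4 Conclusion and discussion

On the equispaced design, $\sum_n\eta(n^{-2})<\infty$ is the exact condition on a concave mean-square modulus that guarantees strong consistency of the linear wavelet estimator at an interior point. For that estimator, independent, φ-mixing and ρ-mixing units lead to the same condition.

For general estimators the two mixing conditions differ. Under ρ-mixing, even with $\rho(1)$ arbitrarily small, each of infinitely many grids can carry its own rare disturbance that persists across all observed units. Under φ-mixing, a single coupling controls all grids at once, and a median removes the disturbances as soon as $\eta$ decays like a power.

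Several points are not settled here. Theorem 2.3 leaves open the endpoint $\beta=c/(1+c)$ for stationary covariances, and its counterexample is stationary in $u$ only in the second-order sense. Theorem 2.2(a) treats power moduli and does not locate the boundary for arbitrary estimators on the logarithmic scale. All lower bounds concern the equispaced design, and other designs, such as nested ones, may require less.

## References

1. Hart, JD, Wehrly, TE: Kernel regression estimation using repeated measurements data. J. Am. Stat. Assoc. **81**, 1080-1088 (1986)
2. Fraiman, R, Pérez Iribarren, G: Nonparametric regression estimation in models with weak error's structure. J. Multivar. Anal. **37**, 180-196 (1991)
3. Zhou, XC, Lin, JG, Yin, CM: Asymptotic properties of wavelet-based estimator in nonparametric regression model with weakly dependent processes. J. Inequal. Appl. (2013)
4. Antoniadis, A, Grégoire, G, McKeague, IW: Wavelet methods for curve estimation. J. Am. Stat. Assoc. **89**, 1340-1352 (1994)
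5. Cai, TT, Yuan, M: Optimal estimation of the mean function based on discretely sampled functional data: phase transition. Ann. Stat. **39**, 2330-2355 (2011)
6. Berger, M, Hermann, P, Holzmann, H: From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550
7. Li, Y, Hsing, T: Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. Ann. Stat. **38**, 3321-3351 (2010)
8. Dette, H, Hu, Q: Mean estimation in spatial functional data. arXiv:2610.31949
9. Hahn, MG, Klass, MJ: Sample-continuity of square-integrable processes. Ann. Probab. **5**, 361-370 (1977)
10. Jessen, B: On the approximation of Lebesgue integrals by Riemann sums. Ann. Math. **35**, 248-251 (1934)
11. Rudin, W: An arithmetic property of Riemann sums. Proc. Am. Math. Soc. **15**, 321-324 (1964)
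12. Marcinkiewicz, J, Salem, R: Sur les sommes riemanniennes. Compos. Math. **7**, 376-389 (1940)
13. Lerasle, M, Oliveira, RI: Robust empirical mean estimators. arXiv:1112.3914
14. Lovas, A, Tukora, M: Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974
15. Bradley, RC: Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surv. **2**, 107-144 (2005)
16. Shao, QM: Maximal inequalities for partial sums of ρ-mixing sequences. Ann. Probab. **23**, 948-965 (1995)
17. Ledoux, M, Talagrand, M: Probability in Banach Spaces. Springer, Berlin (1991)
18. Ayyad, A, Cochrane, T, Zheng, Z: The congruence $x_1x_2\equiv x_3x_4\ (\mathrm{mod}\ p)$, the equation $x_1x_2=x_3x_4$, and mean values of character sums. J. Number Theory **59**, 398-413 (1996)
19. Blumenthal, RM, Getoor, RK: Some theorems on stable processes. Trans. Am. Math. Soc. **95**, 263-273 (1960)
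20. Berbee, HCP: Random Walks with Stationary Increments and Renewal Theory. Mathematisch Centrum, Amsterdam (1979)
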